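\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}

\title[A tolerance-free simulated likelihood]{A tolerance-free simulated likelihood for regular models that approaches the exact posterior uniformly in the sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Empirical likelihood ABC aims to build a likelihood from $m$ simulated replicates, with no tolerance and no normality assumption. We prove that the natural route to this aim is closed, and we give another. If the mean of a nonnegative function of one observation and $m$ replicates is Fisher consistent for all densities near a given one, then it is a product of histogram likelihoods. Hence every translation invariant rule of this kind, multiplied over independent observations, is inconsistent in some regular model. The obstruction disappears on the logarithmic scale. From determinants of pairwise distances we construct a log-likelihood with no scale parameter. Under a logarithmic moment condition, its mean is strictly proper for every $m\ge3$. For i.i.d.\ data from a regular parametric model (compact parameter set, bounded densities with common support, and moment conditions), its posterior converges to the exact posterior in expected total variation as $m\to\infty$, uniformly in the number of observations. Any prescribed accuracy is also attained by the target of a pseudo-marginal sampler whose number of simulated datasets per step does not depend on the sample size.
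\end{abstract}

\maketitle

When a model can only be simulated, its likelihood has to be replaced by something computed from simulations. Approximate Bayesian computation (ABC) uses a kernel and so needs a tolerance. Synthetic likelihood (Wood, 2010; Price et al., 2018) uses a normal approximation. Chaudhuri, Ghosh, Nott and Pham (2018) proposed to do without both. They reweight $m$ replicates to match the observed summary, and take the geometric mean of the empirical likelihood weights. Their motivation is that the joint log-likelihood of the observation and the replicates differs from the log-likelihood of the observation by an entropy term. Chaudhuri et al.\ (2020) add a nearest neighbour estimate of that term.

These papers prove that the posterior concentrates when the summary does. They do not show that it approximates the true posterior, and the estimated likelihood in fact flattens as $m$ grows (Ghosh and Chaudhuri, 2019; Chaudhuri et al., 2020). The question behind them therefore remains. Is there a rule, with no tolerance and no distributional assumption, that behaves like a likelihood for each fixed $m$ and becomes the true likelihood as $m$ grows? Both requirements matter. Without the second, information is lost. Without the first, a small bias accumulates over independent observations until it dominates.

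The answer depends on the scale on which the simulations are averaged. We first classify all means of nonnegative $m$-replicate estimates that are Fisher consistent near a given distribution. They are exactly the products of histogram likelihoods with bins fixed in advance. This excludes empirical likelihood ABC, synthetic likelihood, kernel ABC and every translation invariant repair of them.

We then average on the logarithmic scale, keeping the two ideas of reweighting and entropy correction. The resulting log-likelihood has a closed form in every dimension. Its mean is strictly proper for each $m\ge3$, under a logarithmic moment condition. For i.i.d.\ data from a model satisfying (A1)--(A3) below, its posterior $\Pi_{n,m}$ and the exact posterior $\Pi_{n,\infty}$ satisfy
\[
\lim_{m\to\infty}\ \sup_{n\ge1}\ E\|\Pi_{n,m}-\Pi_{n,\infty}\|_{\TV}=0 .
\]
The case $n=1$ covers a single, possibly non-normal, summary vector. For large $n$, full efficiency is obtained however slowly $m$ grows.

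Several lines of work are close. Energy and kernel scores are proper and can be estimated without bias (Gneiting and Raftery, 2007; Ferro, 2014). Pacchiardi and Dutta (2022) base posteriors on them, but these posteriors are not meant to approximate the exact one. The logarithmic score has no unbiased estimate from a fixed number of draws (Frongillo et al., 2022), although sequential sampling gives one for discrete data (van Opheusden et al., 2020). Efficient simulation-based estimators are known, using bandwidths or sieves that are refined as $n$ grows (Fermanian and Salani\'e, 2004; Nickl and P\"otscher, 2010). The bias of kernel ABC over many observations was studied by Dean et al.\ (2014). On finite sample spaces, the product form in our classification is an instance of the Horn uniformization of Kapranov (1991), which Huh (2014) and Duarte et al.\ (2021) used to describe models with rational maximum likelihood estimators. The new point here is that a continuous sample space is forced to split into bins.

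Section 1 gives the classification and Section 2 defines the new log-likelihood. Section 3 describes its asymptotic properties and Section 4 treats sampling. Examples and discussion follow in Sections 5 and 6. All proofs are in the Appendix.

\section{Likelihoods built from finitely many replicates}

Let $L(x;z_1,\dots,z_m)\ge0$ be a measurable function of $m+1$ points of $\R^r$. Suppose that $L$ is used in a Metropolis--Hastings algorithm, with fresh replicates from the model distribution $Q$ at each proposal. The likelihood actually targeted is then
\[
K_Q(x)=E\,L(x;X_1,\dots,X_m),\qquad X_1,\dots,X_m\ \text{i.i.d.}\ Q
\]
(Andrieu and Roberts, 2009). Fix a probability measure $\mu$, and assume that $0<K_\mu(x)<\infty$ for $\mu$-almost every $x$. Let $\mathcal Q$ be the set of bounded continuous $q$ with $\inf q>0$ and $\int q\,d\mu=1$, with the supremum norm. We identify $q$ with the distribution $q\mu$.

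\begin{theorem}\label{thm:rigid}
The following are equivalent.
\begin{itemize}
\item[(a)] (Fisher consistency) $E_P\log\{K_Q(X)/K_P(X)\}\le0$ for all $P,Q\in\mathcal Q$.
\item[(b)] (Unbiased score) For all $q$ in some nonempty open subset of $\mathcal Q$, and all bounded continuous $h$ with $\int h\,d\mu=0$,
\[
\Gamma(q,h):=\int\frac{\partial}{\partial t}\log K_{q+th}(x)\Big|_{t=0}\,q(x)\,d\mu(x)=0 .
\]
\item[(c)] (Histogram form) There are at most countably many measurable functions $b_j:\R^r\to\{0,\dots,m\}$ with $\sum_jb_j=m$ $\mu$-almost everywhere, and a function $c>0$, such that for $\mu$-almost every $x$ and all $Q\in\mathcal Q$,
\[
K_Q(x)=c(x)\prod_j\{E_Q\,b_j(X)\}^{b_j(x)} .
\]
\end{itemize}
\end{theorem}

For $m=1$, part (c) says that $K_Q(x)$ is proportional to the probability of the bin containing $x$, for a fixed partition. For larger $m$ the bins may overlap and carry multiplicities, but each point is covered exactly $m$ times. No continuity or invariance of $L$ is assumed.

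Call $L$ translation invariant if it depends only on $z_1-x,\dots,z_m-x$. Let $\varphi$ be the standard normal density on $\R^r$.

\begin{corollary}\label{cor}
Take any countable family of translation invariant functions $L$, each with its own $m$ and with $0<K_\varphi<\infty$ almost everywhere. There is a model
\[
f_\theta=(q+\theta h)\varphi,\qquad-1\le\theta\le1,
\]
with $q$ and $h\ne0$ bounded and continuous, that has the following property. For every $L$ in the family, every continuous positive prior density $\pi$, and i.i.d.\ observations $X_{o1},X_{o2},\dots$ from $f_0$, the posterior proportional to $\pi(\theta)\prod_{j\le n}K_{f_\theta}(X_{oj})$ is inconsistent. Its total variation distance from the exact posterior tends to one almost surely. The model can be chosen with $f_\theta/\varphi$ uniformly as close to one as desired.
\end{corollary}

The corollary covers the rule of Chaudhuri et al.\ (2018) for all $m\ge r+1$ at once. It does not contradict their consistency theorem, in which the rule is applied only once, to a summary that concentrates.

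\section{Definition of the determinant log-likelihood}

Up-crossings are among the constraints suggested by Chaudhuri et al.\ (2018). We use the up-crossings of all linear projections, and match them by least squares. For a nonempty set $A\subset\R^r$ define
\begin{equation}\label{eq:v}
v(x\mid A)=\inf_w\Big\{\sum_{a}w_a|x-a|-\frac12\sum_{a,a'}w_aw_{a'}|a-a'|\Big\},
\end{equation}
over finitely supported real weights on $A$ that sum to one. Up to a constant factor, the expression in braces is
\[
\int_{|e|=1}\int_{\R}\Big(\sum_aw_a\mathbf 1\{e^Ta\ge\gamma\}-\mathbf 1\{e^Tx\ge\gamma\}\Big)^2d\gamma\,de .
\]
It is also the variance of $W(x)-\sum_aw_aW(a)$. Here $W$ is L\'evy's Brownian field, the centred Gaussian field with $W(0)=0$ and $E\{W(x)-W(y)\}^2=|x-y|$. For distinct points put
\begin{align}
\Delta(z_1,\dots,z_k)&=\prod_{i=2}^kv(z_i\mid z_1,\dots,z_{i-1})\label{eq:Delta}\\
&=\det\Big[\tfrac12\big(|z_i-z_1|+|z_j-z_1|-|z_i-z_j|\big)\Big]_{i,j=2}^k ,\nonumber
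\end{align}
with $\Delta(z_1)=1$. This is the covariance determinant of the increments $W(z_i)-W(z_1)$. It is symmetric in the points, since a change of base point transforms the increments by a matrix of determinant $\pm1$.

For $m$ points let $H=r(m-1)^{-1}\log\Delta$. We define
\begin{equation}\label{eq:ell}
\ell_m(x;X_1,\dots,X_m)=(m-1)H(X_1,\dots,X_m)-\sum_{i=1}^mH(x,X_{-i}),
\end{equation}
where $X_{-i}$ omits the $i$th replicate, and
\[
S_m(Q,x)=E\,\ell_m(x;X_1,\dots,X_m),\qquad X_1,\dots,X_m\ \text{i.i.d.}\ Q .
\]
The statistic $H$ plays the part of an entropy estimate. If it were replaced by $-m^{-1}\sum_i\log f(z_i)$, then \eqref{eq:ell} would equal $\log f(x)$. Rigid motions leave $\ell_m$ unchanged, and multiplying all points by $a>0$ subtracts $r\log a$, as for a log-density. No length scale enters.

The first lemma collects the properties of \eqref{eq:v} that we need. Part (i) is the local nondeterminism of Pitt (1978). Parts (ii) and (iii) are versions of the screening effect in kriging (cf.\ Stein, 2002). The constants $c,C>0$ in the lemma depend only on $r$.

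\begin{lemma}\label{lem:krig}
Let $A$ be closed and nonempty, and let $x\notin A$.
\begin{itemize}
\item[(i)] $c\,\mathrm{dist}(x,A)\le v(x\mid A)\le\mathrm{dist}(x,A)$.
\item[(ii)] $v(x\mid A\cup\{y:|y-x|\ge R\})\uparrow v(x\mid A)$ as $R\to\infty$.
\item[(iii)] Let $A$ be finite with at least two points, and let $d_1\le d_2$ be the two smallest distances from $x$ to its points. Put $\kappa_a=\log\{v(x\mid A\setminus a)/v(x\mid A)\}\ge0$. If $J\subset A$ omits a nearest neighbour of $x$, then
\[
\sum_{a\in J}\kappa_a\le C\Big\{1-\frac{v(x\mid A)}{v(x\mid A\setminus J)}\Big\}.
\]
Moreover, $\sum_{a\in A}\kappa_a\le C+\log(d_2/d_1)$.
\end{itemize}
\end{lemma}

The next result holds exactly at each $m$, and does not require densities.

\begin{theorem}\label{thm:proper}
Let $m\ge3$. Let $P$ and $Q$ be distributions on $\R^r$ such that $\log|x-y|$ is integrable under $(P+Q)\otimes(P+Q)$. Then
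\[
E_P\,S_m(Q,X)\le E_P\,S_m(P,X),
\]
with equality only if $P=Q$.
\end{theorem}

The passage from a concave entropy to a proper score is classical (Gneiting and Raftery, 2007). What has to be shown is that $Q\mapsto E_QH$ is strictly concave. We do this through the second differences of $\log\Delta$. Dughmi et al.\ (2011) use a similar device for matroid rank functions.

\section{Asymptotic Properties}

Let $X_{o1},\dots,X_{on}\in\R^r$ be i.i.d.\ with Lebesgue density $f_{\theta_o}$ and distribution $P_o$. They may be raw observations or summaries of independent datasets. Write $s_\theta=\nabla_\theta\log f_\theta$. Our regularity conditions are as follows.
\begin{itemize}
\item[(A1)] (Smoothness and identifiability) $\Theta\subset\R^d$ is compact and convex, with $\theta_o$ in its interior. The prior density $\pi$ is continuous and positive. All $f_\theta$ vanish outside one open set $U$. On $\Theta\times U$, $f_\theta(x)$ is positive, and $f_\theta(x)$ and $\nabla_\theta f_\theta(x)$ are jointly continuous. The map $\theta\mapsto f_\theta$ is one to one, and the Fisher information $I_o$ at $\theta_o$ is nonsingular.
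\item[(A2)] (Bounded densities) $\sup_{\theta,x}f_\theta(x)<\infty$, and $\sup_\theta E_\theta|X|^\epsilon<\infty$ for some $\epsilon>0$.
\item[(A3)] (Moments) $\sup_\theta E_\theta|s_\theta|^p<\infty$ for every $p<\infty$, and $\sup_{\theta,\theta'}E_\theta(f_{\theta'}/f_\theta)^{1+\epsilon}<\infty$ for some $\epsilon>0$.
\end{itemize}
Only continuity in $x$ is required, and the observations need not have a mean. Normal and Student location--scale families, including the Cauchy, satisfy the conditions on compact convex parameter sets. So do the models in Corollary \ref{cor}.

Write $S_m(\theta,x)=S_m(f_\theta,x)$ and $S_\infty(\theta,x)=\log f_\theta(x)$. Let $\mathbb M=\{3,4,\dots,\infty\}$, with its usual compact topology. For $m\in\mathbb M$ define
\[
\Pi_{n,m}(d\theta)\propto\pi(\theta)\exp\Big\{\sum_{j=1}^nS_m(\theta,X_{oj})\Big\}d\theta,\qquad\psi_{m,\theta}=\nabla_\theta S_m(\theta,\cdot),
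\]
\[
J_m=E_{\theta_o}\big[\psi_{m,\theta_o}s_{\theta_o}^T\big],\qquad\Psi_{n,m}=n^{-1/2}\sum_{j=1}^n\psi_{m,\theta_o}(X_{oj}).
\]

\begin{lemma}\label{lem:score}
Assume (A1)--(A3). For $m\in\mathbb M$ and $x\in U$, the function $S_m(\cdot,x)$ is continuously differentiable, $E_\theta\psi_{m,\theta}=0$, and $J_m$ is symmetric and positive definite. For every $p<\infty$, the map $(m,\theta)\mapsto\psi_{m,\theta}$ is continuous from $\mathbb M\times\Theta$ into $L^p(P_o)$.
\end{lemma}

Continuity at $m=\infty$ is the substance of the lemma. It says that an estimating function which is exactly unbiased at every $m$ converges to the true score. In particular, $J_m$ and the covariance of $\psi_{m,\theta_o}$ both tend to $I_o$. The main result follows from it.

\begin{theorem}\label{thm:main}
Assume (A1)--(A3).
\begin{itemize}
\item[(a)] As $n\to\infty$,
\[
\sup_{m\in\mathbb M}E\Big\|\Pi_{n,m}-N\big(\theta_o+n^{-1/2}J_m^{-1}\Psi_{n,m},\,(nJ_m)^{-1}\big)\Big\|_{\TV}\to0 .
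\]
\item[(b)] As $m\to\infty$,
\[
E_{\theta_o}\sup_{\theta}\Big|S_m(\theta,X)-S_m(\theta_o,X)-\log\frac{f_\theta(X)}{f_{\theta_o}(X)}\Big|\to0 .
\]
\item[(c)] As $m\to\infty$, $\ \sup_{n\ge1}E\|\Pi_{n,m}-\Pi_{n,\infty}\|_{\TV}\to0$.
\end{itemize}
\end{theorem}

Thus $m=3$ already gives contraction at rate $n^{-1/2}$, and every sequence $m_n\to\infty$ gives the Bernstein--von Mises theorem with the Fisher information. For the rules and the model of Corollary \ref{cor}, the supremum corresponding to (c) equals one for every $m$.

\section{Sampling from the posterior}

The function $S_m$ is an expectation, so it must be estimated inside a sampler. Fix $3\le m<\infty$ and an integer $B\ge m$. At a proposed $\theta$, simulate $B$ datasets of size $n$ and pool their $M=Bn$ points $X_1,\dots,X_M$. Put
\[
\widehat T(\theta)=\sum_{j=1}^n\binom Mm^{-1}\sum_{|I|=m}\ell_m(X_{oj};X_I).
\]
This is unbiased for $T(\theta)=\sum_jS_m(\theta,X_{oj})$. If $n\ge m$, let $T^*$ be $-n$ times the average of $H$ over all $m$-point subsets of the observed data, and set
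\[
\widehat L(\theta)=\min\big\{e^{\widehat T(\theta)},\,Be^{T^*}\big\}.
\]
The quantity $T^*$ acts as a saturated log-likelihood, and the cap removes rare large overestimates. If $n<m$, set $\widehat L=e^{\widehat T}$. The pseudo-marginal algorithm based on $\widehat L$ has target
\[
\Pi_{n,m,B}(d\theta)\propto\pi(\theta)\,E\{\widehat L(\theta)\mid X_{o1},\dots,X_{on}\}\,d\theta .
\]

\begin{theorem}\label{thm:mcmc}
Assume (A1)--(A3) and fix $m\ge3$. For $p\ge2$ there is a constant $C$, independent of $n$, $B$ and $\theta$, such that
\begin{equation}\label{eq:noise}
\{E|\widehat T(\theta)-T(\theta)|^p\}^{1/p}\le CB^{-1/2}\big(1+\sqrt n\,|\theta-\theta_o|\big).
\end{equation}
For all large $B$ the target is well defined for every $n$, and
\[
\lim_{B\to\infty}\sup_{n\ge1}E\|\Pi_{n,m,B}-\Pi_{n,m}\|_{\TV}=0 .
\]
Consequently, for each $\delta>0$ there are $m$ and $B$, independent of $n$, such that $E\|\Pi_{n,m,B}-\Pi_{n,\infty}\|_{\TV}\le\delta$ for all $n\ge1$.
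\end{theorem}

Corollary \ref{cor} does not apply to this target, because the observations share their replicates. For $n\ge m$, the average over $I$ may be replaced by an average over $Bn^2$ independent random subsets. This adds at most $CB^{-1/2}$ to \eqref{eq:noise} and leaves the rest of the proof unchanged.

\section{Illustrative Examples}

\subsection{Scalar observations}
For $r=1$, $W$ is Brownian motion and $\Delta$ is the product of the spacings of the points. Thus $H$ is the mean log-spacing, familiar from entropy estimation (Vasicek, 1976). The proof of Theorem \ref{thm:proper} shows that its expectation is strictly concave in the sampling distribution. The kernel $\kappa_Z(x,y)$ in \eqref{eq:kappa} below, which smooths the true score into $\psi_{m,\theta}$, vanishes when a point of $Z$ separates $x$ from $y$. If $a<x<y<b$, where $a$ and $b$ are consecutive points of $Z$, it equals
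\[
\log\frac{(y-a)(b-x)}{(y-x)(b-a)} .
\]
The gaps between replicates therefore do the work of a tolerance.

\subsection{An unbounded number of replicates}
The bound on the number of replicates in Theorem \ref{thm:rigid} cannot be dropped. Let $k(x,y)=e^{-|x-y|^2}$, and let $N$ be Poisson with mean one. The standard Poisson product estimate
\[
\prod_{i=1}^N\{1+2k(x,X_{2i})-k(X_{2i-1},X_{2i})\}
\]
is nonnegative and translation invariant. Its mean is $\exp\{2Ek(x,X_1)-Ek(X_1,X_2)\}$, the exponential of a strictly proper kernel score. It is therefore Fisher consistent, but it contains a bandwidth.

\section{Discussion}

The aim of Chaudhuri et al.\ (2018) cannot be met by averaging a nonnegative $m$-replicate likelihood for each observation, since Fisher consistency then forces fixed bins. In regular i.i.d.\ models it can be met by averaging the log-likelihood \eqref{eq:ell}.

The results have limits. They give no rate in $m$, and we expect the required $m$ to grow quickly with $r$. At fixed $m$, credible sets need not have nominal coverage, because $J_m$ may differ from the covariance of $\psi_{m,\theta_o}$. Unlike empirical likelihood, $\ell_m$ depends on the relative scaling of the coordinates, although the limiting posterior does not. Finally, Theorem \ref{thm:mcmc} controls the target and the noise of the sampler. It does not bound the mixing time, and we have not studied numerical performance.

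\section*{Appendix}

\noindent{\it Proof of Theorem \ref{thm:rigid}.}
Assume (c), and discard the $b_j$ that vanish almost everywhere. Then
\[
E_P\log\frac{K_Q}{K_P}=\sum_jE_Pb_j\,\log\frac{E_Qb_j}{E_Pb_j}\le\sum_j(E_Qb_j-E_Pb_j)=0,
\]
which is (a).

For the other implications, symmetrise $L$ in the replicates and divide it by $K_\mu(x)$. Let $V$ be the space of bounded measurable functions, let $C_b$ be the continuous ones, and write $\mu(h)=\int h\,d\mu$. For $q\in V$ put
\begin{align*}
K_x(q)&=\int L(x;z)\prod_{i=1}^mq(z_i)\,d\mu^m,\\
K_{x,y}(q)&=m\int L(x;y,z_2,\dots,z_m)\prod_{i=2}^mq(z_i)\,d\mu^{m-1}.
\end{align*}
These are homogeneous polynomials in $q$, for almost every $x$ and $(x,y)$ respectively. We have $K_x(1)=1$, and the derivative in direction $h$ is $D_hK_x=\int h(y)K_{x,y}\,d\mu(y)$. Near any $q$ with $\inf q>0$, the derivatives of $\log K_x$ are bounded uniformly in $x$. This justifies the differentiations below, and shows that (a) implies (b). From now on assume (b).

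{\it Step 1: a symmetry.} Euler's identity gives $D_q\log K_x(q)=m$. Hence (b) implies
\[
\int q(x)D_h\log K_x(q)\,d\mu(x)=m\mu(h)
\]
for all $h\in C_b$ and all $q$ in an open cone of $C_b$. Differentiating in direction $g\in C_b$ gives
\[
\int g\,D_h\log K_x\,d\mu=-\int q\,D_gD_h\log K_x\,d\mu ,
\]
which is symmetric in $g$ and $h$. So for each $q$ in the cone, and almost every $(x,y)$,
\begin{equation}\label{eq:sym}
K_y(q)K_{x,y}(q)=K_x(q)K_{y,x}(q).
\end{equation}
The difference of the two sides has the form $\int N(x,y;z)\prod_{i=1}^{2m-1}q(z_i)\,d\mu^{2m-1}$, with $N\in L^1(\mu^{2m+1})$ symmetric in $z$. This $L^1(\mu^2)$-valued polynomial vanishes on an open subset of $C_b$, hence on $C_b$. Polarisation gives $N=0$ almost everywhere. Thus, for almost every $(x,y)$, \eqref{eq:sym} holds for all $q\in V$.

{\it Step 2: factorisation.} Unique factorisation in infinite dimension goes back to Mazur and Orlicz (1936). We prove what is needed. Consider the ring of functions on $V$ whose restrictions to finite-dimensional subspaces are polynomials of uniformly bounded degree. Let $V'$ range over the finite-dimensional subspaces containing $1$. Call $G$ normalised if it is homogeneous and $G(1)=1$. Its degree is then the same on every $V'$. A normalised $G$ divides $G'$ if and only if it does so on every $V'$, because the quotients are unique and hence compatible.

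A normalised irreducible $F$ is prime. Indeed, the nontrivial normalised divisors of $F|_{V'}$ form a finite set, and restriction maps these sets into one another. If none were empty, compactness would give a compatible choice, and this would factor $F$. So $F|_{V'}$ is irreducible, hence prime, for all sufficiently large $V'$. If $F$ divides neither $G$ nor $G'$, this is seen on one such $V'$, and so $F$ does not divide $GG'$.

We use three consequences. First, each $K_x$ is uniquely a product of at most $m$ normalised irreducibles. Second, for finitely many distinct normalised irreducibles $F_j$,
\begin{equation}\label{eq:pf}
\sum_jG_j/F_j=0\ \text{ and }\ \deg G_j<\deg F_j\ \text{ for all }j\quad\Longrightarrow\quad G_j=0\ \text{ for all }j .
\end{equation}
Third, in degree at most $m$, divisibility by a fixed normalised $G$ is a family of linear conditions, each involving finitely many values. It is therefore preserved by integration. Also, $\{y:G\mid K_y\}$ is measurable, being the inverse image of a closed subspace of $L^1(\mu^m)$ under $y\mapsto L(y;\cdot)$.

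{\it Step 3: only countably many factors occur.} Fix $x$ such that \eqref{eq:sym} holds on $V$ for almost every $y$. Let $F$ be an irreducible factor of $K_x$, of multiplicity $b$. Suppose that $F\nmid K_y$ for almost every $y$. Then \eqref{eq:sym} gives $F^b\mid K_{x,y}$, and integration over $y$ gives $F^b\mid D_1K_x$. It follows that $F\mid D_1F$. This is impossible, since $D_1F$ has lower degree and $D_1F(1)=\deg F\ne0$. Hence $\mu\{y:F\mid K_y\}>0$.

These measures sum to at most $m$ over any finite family of distinct $F$. So only countably many normalised irreducibles $F_1,F_2,\dots$ have this property. For almost every $x$,
\[
K_x=\prod_jF_j^{b_j(x)},
\]
where the $b_j$ are measurable and $\mu(b_j)>0$. The sequence $(b_j(x))_j$ takes countably many values. Call its level sets of positive measure cells, and write $K_A$ and $b_j(A)$ for the values on a cell $A$.

{\it Step 4: the factors are linear.} This step follows the residue argument behind the Horn uniformization. Put $\beta_j(h)=\mu(b_jh)$. Fix a cell $A$, let $g=\mathbf 1_A$, and let $h\in V$ be supported in a cell $A'$. Integrate \eqref{eq:sym} against $g(x)h(y)$ and divide by $K_AK_{A'}$. This gives
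\[
\sum_j\frac{\mu(A)b_j(A)D_hF_j-\beta_j(h)D_gF_j}{F_j}=0,
\]
with finitely many nonzero terms. By \eqref{eq:pf}, whenever $b_j(A)\ge1$,
\begin{equation}\label{eq:lin}
D_hF_j=\beta_j(h)R_j,\qquad R_j=D_gF_j/\{\mu(A)b_j(A)\}.
\end{equation}
Hence $D_hK_A=K_A\sum_{j:\,b_j(A)\ge1}b_j(A)\beta_j(h)R_j/F_j$. By linearity and dominated convergence, this last identity extends to every $h\in V$. A second use of \eqref{eq:pf} then extends \eqref{eq:lin} to every $h\in V$.

So $F_j$ is constant along the kernel of $\beta_j$, which gives $F_j(q)=\{\beta_j(q)/\beta_j(1)\}^{\deg F_j}$. Irreducibility forces $\deg F_j=1$. Comparing degrees gives $\sum_jb_j=m$, and (c) follows.\hfill$\square$

\bigskip

\noindent{\it Proof of Corollary \ref{cor}.}
Let $\mu$ be standard normal, and take each $L$ symmetric in the replicates. Suppose first that $L$ satisfies (c). Then there is a set $A$ of positive measure such that, for $x,x'\in A$, the ratio $K_Q(x)/K_Q(x')$ does not depend on $Q\in\mathcal Q$. By polarisation, $L(x;\cdot)$ and $L(x';\cdot)$ are proportional almost everywhere.

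By translation invariance, the $t$ for which $L(t;\cdot)$ is almost everywhere a positive multiple of $L(0;\cdot)$ form a group containing $A-A$. Steinhaus's theorem shows that this group is $\R^r$. So $K_Q(x)=c(x)K_Q(0)$, and (a) forces $K_Q(0)$ to be constant on $\mathcal Q$. For such an $L$, the posterior equals the prior in any submodel of $\mathcal Q$.

For any other $L$, the function $\Gamma(q,h)$ is continuous, and linear in $h$. By Theorem \ref{thm:rigid}, its zero set has empty interior. Baire's theorem gives $q$ arbitrarily near $1$ and $h\ne0$ with $\Gamma(q,h)\ne0$ for all these $L$. Rescale $h$ to be small.

The functions $\theta\mapsto\log\{K_{f_\theta}(x)/K_{f_0}(x)\}$ are bounded and Lipschitz uniformly in $x$. Their sample averages therefore converge almost surely, uniformly in $\theta$. The limit has derivative $\Gamma(q,h)\ne0$ at $0$, so it is not maximal there. Hence the posterior mass of some neighbourhood of $0$ tends to zero. The same law of large numbers shows that the exact posterior concentrates at $0$. The claim follows for both kinds of $L$.\hfill$\square$

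\bigskip

\noindent{\it Proof of Lemma \ref{lem:krig}.}
Let $\mathcal H$ consist of the functions $u(y)=u(0)+E\{\xi W(y)\}$, with $\xi$ in the closed linear span of $W$, and put $\|u\|^2=E\xi^2$. Orthogonal projection gives
\begin{equation}\label{eq:dual}
1/v(x\mid A)=\min\{\|u\|^2:\ u(x)=1,\ u=0\text{ on }A\}.
\end{equation}
The function $|y|$ is a constant multiple of $\int|e^{iy^T\omega}-1|^2|\omega|^{-r-1}d\omega$. So $\mathcal H$ consists of the real functions
\begin{equation}\label{eq:spec}
u(y)=u(0)+\int(e^{iy^T\omega}-1)g(\omega)\,d\omega,\qquad\|u\|^2=c_r\int|g|^2|\omega|^{r+1}d\omega<\infty .
\end{equation}
In particular, the Sobolev space $H^{(r+1)/2}(\R^r)$ embeds continuously in $\mathcal H$. The seminorm is translation invariant, and $\|u(\cdot/t)\|^2=\|u\|^2/t$. Fix a smooth $\chi$, supported in $\{|y|<1/2\}$ and equal to one near $0$.

(i) For the upper bound, put all the weight on a nearest point. For the lower bound, use $u=\chi\{(\cdot-x)/\mathrm{dist}(x,A)\}$ in \eqref{eq:dual}.

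(ii) Take $x=0$. Split the integral in \eqref{eq:spec} at $|\omega|=1$. By Cauchy--Schwarz, the low frequency part and each of its derivatives are $O(\|u\|)$ on the unit ball. The high frequency part is a constant of size $O(\|u\|)$ plus a function of Sobolev norm $O(\|u\|)$. Hence $\|\chi u\|\le C\{\|u\|+|u(0)|\}$.

Let $u$ attain \eqref{eq:dual}. By scaling, the functions $u_R=\chi(\cdot/R)u$, $R\ge1$, are bounded in $\mathcal H$. They converge to $u$ pointwise, hence weakly. By Mazur's lemma, convex combinations of them converge in norm. These combinations are compactly supported, equal one at $0$ and vanish on $A$. Now apply \eqref{eq:dual}.

(iii) For $a\in A\cup\{x\}$, let $u_a$ be the function of least norm that equals one at $a$ and zero at the other points of $A\cup\{x\}$. Let $t_a$ be the distance from $a$ to those other points. Least norm interpolation is linear in the data. So \eqref{eq:dual} gives
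\[
1-\frac{v(x\mid A)}{v(x\mid A\setminus J)}=\frac{\|P_Ju_x\|^2}{\|u_x\|^2},\qquad1-e^{-\kappa_a}=\frac{\langle u_x,u_a\rangle^2}{\|u_x\|^2\|u_a\|^2},
\]
where $P_J$ projects onto the span of $\{u_a:a\in J\}$, modulo constants.

The terms of $G=\sum_ac_a\chi\{(\cdot-a)/t_a\}$ have disjoint supports. Therefore
\[
\int|\widehat G|^2=C\sum_a|c_a|^2t_a^r,\qquad\int|\widehat G|^2|\omega|^{2(r+1)}=C'\sum_a|c_a|^2t_a^{-r-2}.
\]
A linear map that is bounded between two pairs of weighted $L^2$ spaces is bounded for the geometric means of the weights (Stein and Weiss, 1958). Hence $\|G\|^2\le C\sum_ac_a^2/t_a$. Since $G$ interpolates the $c_a$, and $\|u_a\|^2\ge1/t_a$ by (i),
\[
\Big\|\sum_ac_au_a\Big\|^2\le C\sum_ac_a^2\|u_a\|^2 .
\]
By duality, $\sum_a\langle u,u_a\rangle^2/\|u_a\|^2\le C\|u\|^2$ for every $u$. Taking $u=P_Ju_x$ gives the first bound, with $1-e^{-\kappa_a}$ in place of $\kappa_a$.

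For $a\in J$, deleting $a$ leaves a nearest neighbour in place. So (i) gives $\kappa_a\le\log(1/c)$, and thus $\kappa_a\le C(1-e^{-\kappa_a})$. For the second bound, let $J$ omit only one nearest neighbour. By (i), that point contributes at most $\log\{d_2/(cd_1)\}$.\hfill$\square$

\bigskip

\noindent{\it Proof of Theorem \ref{thm:proper}.}
The assumption excludes atoms. By \eqref{eq:Delta} and Lemma \ref{lem:krig}(i), for $k\le m$,
\begin{equation}\label{eq:logbound}
|\log\Delta(z_1,\dots,z_k)|\le C_m\Big(1+\sum_{i<j}\big|\log|z_i-z_j|\big|\Big).
\end{equation}
So all the integrals below converge absolutely.

Let $Z$ be a set of $m-2$ points. For $x\notin Z$, let $e(x)$ be the optimal residual $W(x)-\sum_{z\in Z}w_zW(z)$, scaled to unit variance. Put $\rho(x,y)=E\{e(x)e(y)\}$. Then $v(x\mid Z\cup y)=v(x\mid Z)\{1-\rho(x,y)^2\}$. Define the symmetric kernel
\begin{equation}\label{eq:kappa}
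\kappa_Z(x,y)=\log\frac{v(x\mid Z)}{v(x\mid Z\cup y)}=\sum_{k\ge1}\frac{\rho(x,y)^{2k}}k .
\end{equation}
By \eqref{eq:Delta},
\begin{equation}\label{eq:second}
\log\Delta(x,y,Z)=\log\Delta(Z)+\log v(x\mid Z)+\log v(y\mid Z)-\kappa_Z(x,y).
\end{equation}

Let $\eta\ne0$ be a finite signed measure with no atoms and total mass zero, such that $\kappa_Z$ is $|\eta|\otimes|\eta|$-integrable. We claim that
\begin{equation}\label{eq:pd}
\iint\kappa_Z\,d\eta\,d\eta=\sum_{k\ge1}\frac1k\Big\|\int e(x)^{\otimes2k}d\eta(x)\Big\|^2>0 .
\end{equation}
The equality follows from \eqref{eq:kappa} by dominated convergence. If the sum were zero, $\eta$ would annihilate the constants and all finite products of the functions $\rho(\cdot,y)^2$. Now $\rho$ is bounded and continuous off $Z$, $\rho(y,y)=1$, and $\rho(x,y)^2<1$ for $x\ne y$ by Lemma \ref{lem:krig}(i). So countably many of these functions separate the points of $\R^r\setminus Z$, and hence generate its Borel sets. The monotone class theorem would give $\eta=0$. This proves \eqref{eq:pd}.

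Suppose $P\ne Q$. Put $\eta=P-Q$, $Q_t=Q+t\eta$ and $\phi(t)=\int H\,dQ_t^m$. Since $\eta$ has mass zero, \eqref{eq:second} and \eqref{eq:pd} give
\[
\phi''(t)=-rm\int\Big(\iint\kappa_Z\,d\eta\,d\eta\Big)dQ_t^{m-2}(Z)<0,\qquad0\le t\le1 .
\]
By \eqref{eq:ell}, $E_PS_m(Q,X)=-\phi(0)-\phi'(0)$ and $E_PS_m(P,X)=-\phi(1)$. Strict concavity of $\phi$ gives the result.\hfill$\square$

\bigskip

\noindent{\it Proof of Lemma \ref{lem:score}.}
By (A3) and H\"older's inequality, a family that is bounded (or tends to zero) in every $L^p(f_\theta)$ does the same in every $L^p(f_{\theta'})$, uniformly in $\theta$ and $\theta'$. Together with (A1) and uniform integrability, this shows that $\theta\mapsto s_\theta$ is continuous in every $L^p(P_o)$. Likewise, $\theta\mapsto f_\theta/f_{\theta_o}$ is continuously differentiable in $L^a(P_o)$ for some $a>1$. In particular $E_\theta s_\theta=0$.

{\it Step 1: fixed $m$.} By (A2) and \eqref{eq:logbound},
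\begin{equation}\label{eq:ellmom}
\sup_\theta\|\ell_m(x;\cdot)\|_{L^p(f_\theta^{\otimes m})}\le C_{m,p}\log(2+|x|).
\end{equation}
So we may differentiate under the expectation. The gradient $\psi_{m,\theta}(x)=E_\theta\{\ell_m\sum_is_\theta(X_i)\}$ is continuous in $\theta$ and bounded by $C_m\log(2+|x|)$. It is therefore continuous in $L^p(P_o)$.

Let $Y$ and the $m-2$ points of $Z$ be i.i.d.\ with density $f_\theta$. Substituting \eqref{eq:second} and using $E_\theta s_\theta=0$ gives
\begin{equation}\label{eq:T}
\psi_{m,\theta}=\mathcal Ts_\theta-E_\theta\mathcal Ts_\theta,\qquad\mathcal Tg(x)=rm\,E\{\kappa_Z(x,Y)g(Y)\}.
\end{equation}
Thus $E_\theta\psi_{m,\theta}=0$, and $J_m$ is symmetric. It is positive definite by \eqref{eq:pd}, applied to $d\eta=b^Ts_{\theta_o}dP_o$ with $b\ne0$.

It remains to prove that $\mathcal Ts_{\theta_m}-s_{\theta_m}\to0$ in every $L^p(f_{\theta_m})$ when $m\to\infty$ and $\theta_m\to\theta$. Put $k=m-1$, and let $X_0,\dots,X_k$ be i.i.d.\ with density $f_{\theta_m}$. Let $\kappa_{ij}=\kappa_{ji}$ be \eqref{eq:kappa} for the pair $X_i,X_j$ given the other points, and put $w=\sum_{j\ge1}\kappa_{0j}$. Then
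\[
\mathcal Tg(X_0)=\frac{rm}k\,E\Big\{\sum_{j\ge1}\kappa_{0j}\,g(X_j)\,\Big|\,X_0\Big\}.
\]

{\it Step 2: bounds uniform in $m$.} Let $d_1\le d_2$ be the two smallest distances from $X_0$ to the other points. By (A2), $P(k^{1/r}d_1\le t)\le Ct^r$. We claim that, for $t\ge1$,
\[
P(k^{1/r}d_2>t)\le3P(|X_0|>\sqrt t/2)+Ct^{-r/2}.
\]
If $tk^{-1/r}\ge\sqrt t$, use $d_2\le|X_0|+\max(|X_1|,|X_2|)$. Otherwise cover the ball of radius $\sqrt t$ by $Ckt^{-r/2}$ sets of diameter $tk^{-1/r}$. Each set contains at most two points whose second neighbour is further away than this diameter, and exchangeability gives the claim.

Hence all moments of $\log(k^{1/r}d_1)$ and $\log(k^{1/r}d_2)$ are bounded uniformly in $m$ and $\theta_m$. By Lemma \ref{lem:krig}(iii), so are all moments of $w$. For $p\ge1$,
\[
\Big|\sum_j\kappa_{0j}g(X_j)\Big|^p\le w^{p-1}\sum_j\kappa_{0j}|g(X_j)|^p\le w^{2p-1}+\sum_j\kappa_{0j}|g(X_j)|^{2p}.
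\]
By exchangeability, the last sum has mean $E\{w|g(X_0)|^{2p}\}$. Cauchy--Schwarz and homogeneity in $g$ now give
\begin{equation}\label{eq:op}
\|\mathcal Tg\|_p\le C_p\|g\|_{4p},
\end{equation}
with norms taken under $f_{\theta_m}$ and $C_p$ independent of $m$.

{\it Step 3: the local limit.} We use a Poisson approximation in the manner of Penrose and Yukich (2003). Condition on $X_0=x\in U$, and let $\mathcal Y$ be the set of points $\{kf_{\theta_m}(x)\}^{1/r}(X_j-x)$, $j\ge1$. On each open ball $\mathcal B_R$ about $0$, $\mathcal Y$ converges in total variation to a unit rate Poisson process $\mathcal P$, by (A1).

For a finite set $A$, write $\kappa_a(A)$ for the quantities in Lemma \ref{lem:krig}(iii) at the point $0$, and $w(A)$ for their sum. By scale invariance, $w=w(\mathcal Y)$. Put
\[
\delta_R(A)=\log\frac{v(0\mid A\cap\mathcal B_R)}{v(0\mid A\cup\mathcal B_R^c)},
\]
with $v(0\mid\emptyset)=\infty$. Lemma \ref{lem:krig}(iii) gives
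\begin{equation}\label{eq:tail}
\sum_{a\in A\setminus\mathcal B_{R'}}\kappa_a(A)\le C\delta_{R'}(A).
\end{equation}
Apply this to $A$ and to $A\cap\mathcal B_R$, where $R>R'$. Since $v$ decreases as its set grows,
\[
|w(A)-w(A\cap\mathcal B_R)|\le2C\delta_{R'}(A)+\sum_{a\in A\cap\mathcal B_{R'}}\{\delta_R(A)+\delta_R(A\setminus a)\}.
\]
The right side depends only on $A\cap\mathcal B_R$. Evaluated at $\mathcal P$, it tends to zero almost surely as $R\to\infty$ and then $R'\to\infty$, by \eqref{eq:v} and Lemma \ref{lem:krig}(ii). It follows that $w(\mathcal P\cap\mathcal B_R)$ converges almost surely to some $w_\infty$, and that $w(\mathcal Y)\to w_\infty$ in distribution. The limit law does not depend on $x$ or $\theta$.

Since $f_{\theta_m}\to f_\theta$ in $L^1$, truncation and Step 2 give
\[
E(w\mid X_0)\to\sigma:=Ew_\infty<\infty\quad\text{in every }L^p .
\]
To identify $\sigma$, take $\theta_m=\theta$ and put $a_k=E\log v(X_0\mid X_1,\dots,X_k)$. Then $k(a_{k-1}-a_k)=Ew\to\sigma$. On the other hand, $a_k=-r^{-1}\log k+O(1)$ by Lemma \ref{lem:krig}(i) and Step 2. Hence $\sigma=1/r$.

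{\it Step 4: conclusion.} Let $\zeta$ be continuous with compact support in $U$ and $0\le\zeta\le1$. The functions $g_m=\zeta s_{\theta_m}$ are uniformly bounded and equicontinuous. By \eqref{eq:tail} and the Poisson limit, $\sum_j\kappa_{0j}\{g_m(X_j)-g_m(X_0)\}\to0$ in probability. By Step 2, it does so in every $L^p$. Since $r\sigma=1$, we get $\|\mathcal Tg_m-g_m\|_p\to0$.

By (A3), $\zeta$ can be chosen to make $\|(1-\zeta)s_{\theta_m}\|_{4p}$ as small as we wish, uniformly in $m$. Then \eqref{eq:op} gives $\|\mathcal Ts_{\theta_m}-s_{\theta_m}\|_p\to0$.\hfill$\square$

\bigskip

\noindent{\it Proof of Theorem \ref{thm:main}.}
Put $D_m(\theta)=E_{\theta_o}\{S_m(\theta_o,X)-S_m(\theta,X)\}$ and $\theta_t=\theta_o+t(\theta-\theta_o)$. Because $E_\theta\psi_{m,\theta}=0$ exactly,
\[
\nabla D_m(\theta)=\int\psi_{m,\theta}\,(f_\theta-f_{\theta_o})=\Big\{\int_0^1E_{\theta_t}\big[\psi_{m,\theta}s_{\theta_t}^T\big]dt\Big\}(\theta-\theta_o).
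\]
By Lemma \ref{lem:score} and the first paragraph of its proof, the matrix in braces is continuous on the compact set $\mathbb M\times\Theta$. It equals $J_m$ at $\theta_o$. Also $D_m(\theta)>0$ for $\theta\ne\theta_o$, by Theorem \ref{thm:proper}, or by Gibbs' inequality when $m=\infty$. Hence there is $c>0$ such that, uniformly in $m\in\mathbb M$,
\begin{equation}\label{eq:D}
\begin{aligned}
D_m(\theta)&=\tfrac12(\theta-\theta_o)^TJ_m(\theta-\theta_o)+o(|\theta-\theta_o|^2),\\
D_m(\theta)&\ge2c|\theta-\theta_o|^2\quad\text{on }\Theta .
\end{aligned}
\end{equation}

Let $\mathbb G_ng=n^{-1/2}\sum_j\{g(X_{oj})-E_{\theta_o}g\}$, and put
\[
Z_n(\theta)=\mathbb G_n\{S_m(\theta,\cdot)-S_m(\theta_o,\cdot)-(\theta-\theta_o)^T\psi_{m,\theta_o}\}.
\]
With $\tau=\sqrt n(\theta-\theta_o)$, the log-likelihood ratio is
\[
\Lambda(\tau):=\sum_j\{S_m(\theta,X_{oj})-S_m(\theta_o,X_{oj})\}=\tau^T\Psi_{n,m}-nD_m(\theta)+\sqrt n\,Z_n(\theta).
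\]
Fix $p>\max(d,2)$. Let $\omega(\delta)$ be the supremum of $\|\psi_{m,\theta}-\psi_{m,\theta_o}\|_{L^p(P_o)}$ over $m\in\mathbb M$ and $|\theta-\theta_o|\le\delta$. By Lemma \ref{lem:score}, $\omega$ is bounded and $\omega(0+)=0$. The Marcinkiewicz--Zygmund inequality gives $\|\nabla Z_n(\theta)\|_p\le C\omega(|\theta-\theta_o|)$.

On the convex set $\Theta_\delta=\{\theta\in\Theta:|\theta-\theta_o|\le\delta\}$, Morrey's inequality bounds the oscillation of $Z_n$ by $C\delta\,(|\Theta_\delta|^{-1}\int_{\Theta_\delta}|\nabla Z_n|^p)^{1/p}$. Since $Z_n(\theta_o)=0$, we obtain $E\sup_{\Theta_\delta}|Z_n|\le C\delta\omega(\delta)$. Summing over dyadic shells,
\begin{equation}\label{eq:peel}
E\sup_\theta\frac{\sqrt n\,|Z_n(\theta)|}{(1+|\tau|)^{3/2}}\le C\sum_{i\ge0}2^{-i/2}\,\omega(2^i/\sqrt n).
\end{equation}
The right side is bounded, does not depend on $m$, and tends to zero as $n\to\infty$.

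The variables $\Psi_{n,m}$ are bounded in $L^2$. So \eqref{eq:D} and \eqref{eq:peel} give random variables $A_{n,m}$, tight over all $n$ and $m$, such that for $\tau\in\sqrt n(\Theta-\theta_o)$,
\begin{equation}\label{eq:env}
\Lambda(\tau)\le A_{n,m}-c|\tau|^2,\qquad\text{and}\qquad\Lambda(\tau)\ge-A_{n,m}\ \text{ if }|\tau|\le1 .
\end{equation}
They also show that $\Lambda(\tau)-\tau^T\Psi_{n,m}+\tau^TJ_m\tau/2\to0$ in probability as $n\to\infty$, uniformly on compact sets of $\tau$ and along any sequence $m_n$. The eigenvalues of $J_m$ are bounded away from zero and infinity, and $\pi$ is continuous and positive. Part (a) follows, with \eqref{eq:env} controlling the tails and the normalising constant.

Part (b) follows from Morrey's inequality on $\Theta$, because $\sup_\theta\|\psi_{m,\theta}-s_\theta\|_{L^p(P_o)}\to0$.

For (c), it suffices to consider sequences $m\to\infty$ along which $n$ is constant or tends to infinity. In the first case use (b). In the second, apply (a) at $m$ and at $\infty$. The two normal laws merge, since $J_m\to I_o$ and
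\[
E|\Psi_{n,m}-\Psi_{n,\infty}|^2=E_{\theta_o}|\psi_{m,\theta_o}-s_{\theta_o}|^2\to0 .
\]
This completes the proof.\hfill$\square$

\bigskip

\noindent{\it Proof of Theorem \ref{thm:mcmc}.}
Constants may now depend on $m$. Put $\varepsilon(\theta)=\widehat T(\theta)-T(\theta)$. We use the following standard consequence of Burkholder's inequality (see Koroljuk and Borovskich, 1994). For $p\ge2$, a completely degenerate $U$-statistic of order $k$ in $M$ points, with kernel $h$, has $L^p$ norm at most $C_{k,p}M^{-k/2}\|h\|_p$.

Take the Hoeffding decomposition of $\varepsilon(\theta)$ in the simulated points. By \eqref{eq:ellmom}, the terms of order two and higher have total norm at most $Cn/M=C/B$. The first order term is
\[
\frac mM\sum_{i=1}^M\sum_{j=1}^ng(X_{oj},X_i),\qquad g(x,y)=E_\theta\,\ell_m(x;y,X_2,\dots,X_m)-S_m(\theta,x).
\]
If $x$ also has density $f_\theta$, the terms of \eqref{eq:ell} that contain $X_1$ cancel in conditional mean given $X_1$. Hence $\int g(x,y)f_\theta(x)\,dx=0$ for every $y$. By \eqref{eq:ellmom} and (A3),
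\[
\Big\|\int g(x,\cdot)f_{\theta_o}(x)\,dx\Big\|_{L^p(f_\theta)}\le C\int\log(2+|x|)\,|f_{\theta_o}-f_\theta|\,dx\le C|\theta-\theta_o| .
\]
Apply the moment inequality with $k=1$, first in $i$ and then in $j$. The first order term has norm at most $CM^{-1/2}(\sqrt n+n|\theta-\theta_o|)$. This proves \eqref{eq:noise}.

Suppose $n\ge m$. Under $P_o$, let $\bar H=EH$ and $H_1(x)=EH(x,X_2,\dots,X_m)$. Then $S_m(\theta_o,x)=-\bar H-m\{H_1(x)-\bar H\}$. So $T(\theta_o)$ is the sum of the terms of order zero and one in the Hoeffding decomposition of $T^*$. It follows that $E\{T(\theta_o)-T^*\}^2\le C$.

Put $\lambda=T(\theta)-T^*$ and $\tau=\sqrt n(\theta-\theta_o)$. For a constant $A$, consider the event that $\lambda\le A-c|\tau|^2$ everywhere and $\lambda\ge-A$ for $|\tau|\le1$. By \eqref{eq:env}, its probability tends to one as $A\to\infty$, uniformly in $n$. Write $\gamma=B^{-1/4}(1+|\tau|)^2$. On this event, for $B\ge e^A$,
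\[
\big|\widehat Le^{-T^*}-e^\lambda\big|=\big|\min(e^{\lambda+\varepsilon},B)-e^\lambda\big|\le e^{A-c|\tau|^2}(e^\gamma-1)+B\,\mathbf 1\{|\varepsilon|>\gamma\}.
\]
The integral of the first term over $\tau\in\R^d$ tends to zero as $B\to\infty$. By \eqref{eq:noise}, the second term has mean at most $CB^{1-p/4}(1+|\tau|)^{-p}$. Its integral also tends to zero, once $p>\max(4,d)$. Neither bound involves $n$. On the same event, $\int e^\lambda\pi(\theta)\,d\tau\ge c'e^{-A}$. Letting $B\to\infty$ and then $A\to\infty$ proves the convergence uniformly over $n\ge m$.

Finally fix $n<m$ and condition on the data. Then $\varepsilon(\theta)$ is a $U$-statistic of order $m$ with a centred kernel $\xi$. By (A2) and \eqref{eq:logbound}, $\sup_\theta Ee^{a|\xi|}<\infty$ for some $a>0$ that does not depend on the data. Write the $U$-statistic as an average, over permutations, of means of $N=\lfloor M/m\rfloor$ independent blocks. Jensen's inequality gives
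\[
1\le Ee^{\varepsilon(\theta)}\le\big(Ee^{\xi/N}\big)^N=1+O(1/N),
\]
uniformly in $\theta$. So the target is well defined once $N\ge1/a$, and converges to $\Pi_{n,m}$ in total variation. Bounded convergence handles these finitely many $n$. The last assertion of the theorem now follows from Theorem \ref{thm:main}(c).\hfill$\square$

\end{document}
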